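# Empirical Estimates in Stochastic Optimization: A Short Proof and a Correction of the Heavy-Tail Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková stated a convergence rate for the empirical optimal value of a stochastic program with a compact feasible set and a continuous objective that is Lipschitz in an $s$-dimensional random element. For independent samples and Pareto-type tails of index $\alpha$, the stated error is $o(N^{-\beta})$ in probability whenever $0<\beta<\frac12-\frac1\alpha$.

We give a short, self-contained proof of this rate for $0<\beta<\min\{\frac12,\frac1s,1-\frac1\alpha\}$. It uses one telescoping series, the variance of a binomial variable and Hölder's inequality. This covers the whole statement for $s\le2$, and its cases with $\beta<1/s$ for $s\ge3$. A counterexample shows that the statement is false in all its remaining cases. An additional uniform Hölder condition in the decision variable restores it in every dimension.

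**Key words**

Stochastic programming, empirical estimates, stability, convergence rate, heavy tails, Lipschitz property, dyadic rounding

## 1 Introduction

Let $\xi$ be a random vector in $R^s$ with distribution function $F$, marginals $F_1,\dots,F_s$, law $P_F$ and support $Z_F$. Let $X\subset R^n$ be nonempty and let $g_0(x,z)$ be a real function. Write $F^N$ for the empirical distribution function of a sample $\xi^1,\dots,\xi^N$ from $F$. We compare the optimal values

$$\varphi(F)=\inf_{x\in X}\mathsf E_F\,g_0(x,\xi),\qquad \varphi(F^N)=\inf_{x\in X}\mathsf E_{F^N}\,g_0(x,\xi).\tag{1}$$

For bounded objectives that are Lipschitz in $x$, a rate was derived in [9] from Hoeffding's inequality [8]. Heavy tails are treated in [10], [11] and [12]. The main theorem of [10] is the following.

**Assertion K.** ([10], Theorem 4.) Let $X$ be compact and let the sample be independent. If

1. $g_0$ is uniformly continuous on $X\times Z_F$, and the functions $g_0(x,\cdot)$ are $P_F$-integrable and have a common Lipschitz constant $L$ for the $\mathcal L_1$ norm,

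2. the marginals have densities $f_i$ such that, for some $C_i,T>0$ and $\alpha_i>1$,
$$f_i(u)\le C_i\alpha_i|u|^{-\alpha_i-1}\quad\text{for }|u|>T,\quad i=1,\dots,s,\tag{2}$$

3. the positive numbers $\beta,\gamma_1,\dots,\gamma_s$ satisfy
$$\gamma_i>\frac1{\alpha_i},\qquad \frac{\gamma_i}{\beta}>\frac1{\alpha_i-1},\qquad \gamma_i+\beta<\frac12,\tag{3}$$

then

$$P\{N^\beta|\varphi(F^N)-\varphi(F)|>t\}\xrightarrow[N\to\infty]{}0\quad\text{for every }t>0.\tag{4}$$

Put $\alpha=\min_i\alpha_i$. The first and third inequalities in (3) can be met exactly when $\beta<\frac12-\frac1\alpha$, and they imply the second.

**Assertion K cannot be proved as printed, because it is false for $s\ge3$.** We settle all of its cases.

- It is true when $\beta<1/s$, which is automatic for $s\le2$. In this case (3) can be relaxed to $\beta<\min\{\frac12,1-\frac1\alpha\}$, and uniform continuity to continuity (Theorem 2).
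- It is false for every choice of parameters in (3) with $\beta\ge1/s$ (Theorem 3).
- It is true for all $s$ if $g_0$ is also Hölder in $x$, uniformly in $z$ (Theorem 4).

The proof in [10] passes to the one-dimensional marginals, a step that fails for $s\ge2$ (see Section 2.1). For $s=1$ the step is valid, and the classical bound $\mathsf E\int|F^N-F|\le N^{-1/2}\int\sqrt{F(1-F)}$ (see [2]) finishes the proof at once. We claim no simplification of that case on its own.

In general dimension, the true cases of Assertion K follow from known rates for the Wasserstein distance, so the exponents in Theorem 2 are not new. Multiscale proofs of such rates go back to Dudley [4]. Two of them are closest to ours.

Fournier and Guillin [6], building on [3], handle heavy tails. They split the space into annuli, construct a dyadic coupling in each, and glue the couplings together. They then estimate a double series in three regimes of the dimension, with cut-offs depending on $N$. The refinements [5] and [14] also use annuli.

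Kloeckner [13, Section 2] avoids couplings by expanding the Lipschitz function in indicators of dyadic cubes. He works on the unit cube and optimizes the depth of the expansion, again in three regimes. Heavy tails would need a further truncation argument.

We use the same kind of expansion as [13], but round *towards zero* and let the mesh run through *all* powers of two. The fine meshes then account for the dimension and the coarse meshes for the tails, and a single inequality bounds both. The proof needs no coupling, annuli, truncation or case distinction in $s$, and no auxiliary parameter depends on $N$.

The individual inequalities are standard. The binomial estimate is the one in [6]. Power bounds for cell errors are combined with Hölder's inequality, within annuli, in [15]. Hölder's inequality with a moment weight is familiar from quantization theory [7].

The complete proof of the rate consists of Propositions 1 and 2, inequality (8), and the proof of Theorem 2.

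## 2 Some Definitions and Auxiliary Assertions

We write $|z|$ for the maximum norm and $\|z\|_1$ for the $\mathcal L_1$ norm.

### 2.1 Stability Assertions

For $k\in\mathbb Z$, let $[z]_k$ be the vector with coordinates $\operatorname{sign}(z_i)\,2^k\lfloor2^{-k}|z_i|\rfloor$. That is, we erase all binary digits of weight less than $2^k$. Then:

- $|[z]_k|\le|z|$, and $[z]_k\to z$ as $k\to-\infty$;
- $[z]_k=0$ exactly when $|z|<2^k$;
- $[z]_{k+1}=[[z]_k]_{k+1}$ differs from $[z]_k$ by at most $2^k$ in each coordinate.

For $m\in\mathbb Z^s$ and distribution functions $F,G$, put

$$A_{k,m}=\{z:[z]_k=2^km\},\qquad D(F,G)=\sum_{k\in\mathbb Z}2^k\sum_{m\ne0}|P_F(A_{k,m})-P_G(A_{k,m})|.$$

**Proposition 1.** Let $P_F$ and $P_G$ have finite first moments. If $g:R^s\to R$ is $L$-Lipschitz for the $\mathcal L_1$ norm, then

$$|\mathsf E_Fg(\xi)-\mathsf E_Gg(\xi)|\le sL\,D(F,G).$$

**Proof.** Telescoping gives

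$$g(z)-g(0)=\sum_{k\in\mathbb Z}\bigl(g([z]_k)-g([z]_{k+1})\bigr)=\sum_{k\in\mathbb Z}\sum_{m\ne0}c_{k,m}\mathbf 1_{A_{k,m}}(z),$$

where $c_{k,m}=g(2^km)-g([2^km]_{k+1})$, so that $|c_{k,m}|\le sL2^k$. Integrate term by term against $P_F-P_G$. This is allowed because

$$w(z):=\sum_k2^k\sum_{m\ne0}\mathbf 1_{A_{k,m}}(z)=\sum_{k:\,2^k\le|z|}2^k\le2|z|.\tag{5}$$

The assertion follows from the triangle inequality. □

**Remark.** Proposition 1 of [10] has $L\sum_i\int|F_i-G_i|$ on the right-hand side. That bound holds when $F$ and $G$ share a copula (see [1]), but not in general. Take $g(z)=|z_1-z_2|$, with $P_F$ uniform on $\{(0,0),(1,1)\}$ and $P_G$ uniform on $\{(0,1),(1,0)\}$. The marginals agree, while the expectations are $0$ and $1$.

### 2.2 Empirical Estimates

**Proposition 2.** Let the sample be independent. If

1. $0<\beta\le\frac12$ and $s\beta<1$,
2. $\mathsf E_F|\xi|^q<\infty$ for some $q$ with $q(1-\beta)>1$,

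then $\mathsf E\,D(F,F^N)\le CN^{-\beta}$ for all $N$, with $C$ independent of $N$.

**Proof.** If $P_F(A)=p$, then $P_{F^N}(A)$ is nonnegative, with mean $p$ and variance at most $p/N$. Hence

$$\mathsf E|P_{F^N}(A)-p|\le\min\{2p,\sqrt{p/N}\}\le(2p)^{1-2\beta}(p/N)^{\beta}\le2N^{-\beta}p^{1-\beta}.\tag{6}$$

Put $p_{k,m}=P_F(A_{k,m})$ and let $s\beta<r\le q(1-\beta)$. Since $|m|\le2^{-k}|z|$ on $A_{k,m}$, Hölder's inequality gives

$$\sum_{m\ne0}p_{k,m}^{1-\beta}\le\Bigl(\sum_{m\ne0}p_{k,m}|m|^{\frac r{1-\beta}}\Bigr)^{1-\beta}\Bigl(\sum_{m\ne0}|m|^{-\frac r\beta}\Bigr)^{\beta}\le K_r2^{-kr}.\tag{7}$$

Here $K_r=(\mathsf E_F|\xi|^{r/(1-\beta)})^{1-\beta}(\sum_{m\ne0}|m|^{-r/\beta})^\beta$ is finite, because $r/(1-\beta)\le q$ and $r/\beta>s$.

Choose $a,b$ with $s\beta<a<1<b\le q(1-\beta)$. Apply (6), and then (7) with $r=a$ for $k<0$ and $r=b$ for $k\ge0$:

$$\mathsf E\,D(F,F^N)\le2N^{-\beta}\Bigl(K_a\sum_{k<0}2^{k(1-a)}+K_b\sum_{k\ge0}2^{k(1-b)}\Bigr).$$

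Both geometric series converge. □

## 3 Main Results

We use three assumptions, all implied by those of Assertion K.

- **A.1** $X$ is nonempty and compact, $g_0$ is continuous on $X\times Z_F$, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|_1$ for all $x\in X$ and $z,z'\in Z_F$.
- **A.2** $\xi^1,\xi^2,\dots$ are independent, each with law $P_F$.
- **A.3** $\mathsf E_F|\xi|<\infty$.

The components of $\xi$ may be dependent. Under these assumptions the values (1) are finite. Moreover, $\varphi(F^N)$ is measurable, since its infimum can be taken over a countable dense subset of $X$.

The formula $z\mapsto\inf_{y\in Z_F}\{g_0(x,y)+L\|z-y\|_1\}$ extends $g_0(x,\cdot)$ from $Z_F$ to an $L$-Lipschitz function on $R^s$. Proposition 1 therefore gives, almost surely,

$$|\varphi(F^N)-\varphi(F)|\le\sup_{x\in X}|\mathsf E_{F^N}g_0(x,\xi)-\mathsf E_Fg_0(x,\xi)|\le sL\,D(F,F^N).\tag{8}$$

### 3.1 Consistency

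The consistency theorem of [10] was also derived from the marginal bound. Its conclusion is correct in every dimension. It is not needed for the rate.

**Theorem 1.** If A.1, A.2 and A.3 hold, then $\varphi(F^N)\to\varphi(F)$ almost surely.

**Proof.** With $w$ from (5), the identity $|u-v|=v-u+2(u-v)^+$ gives

$$D(F,F^N)=\mathsf E_{F^N}w(\xi)-\mathsf E_Fw(\xi)+2\sum_k\sum_{m\ne0}2^k\bigl(P_F(A_{k,m})-P_{F^N}(A_{k,m})\bigr)^+.$$

By the strong law of large numbers, the first difference and all the countably many summands tend to zero almost surely. The summands are bounded by $2^kP_F(A_{k,m})$, whose sum is $\mathsf E_Fw(\xi)<\infty$. Dominated convergence and (8) finish the proof. □

### 3.2 Convergence Rate

**Theorem 2.** Let A.1 and A.2 hold. If

1. the marginals have densities satisfying (2), with $\alpha=\min_i\alpha_i>1$,
2. $0<\beta<\min\{\frac12,\frac1s,1-\frac1\alpha\}$,

then (4) holds. In particular, Assertion K is true for $s\le2$, and for every $s$ when $\beta<1/s$.

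**Proof.** Choose $\beta'$ with $\beta<\beta'<\min\{\frac12,\frac1s,1-\frac1\alpha\}$, and then $q$ with $\frac1{1-\beta'}<q<\alpha$. By (2), $\mathsf E_F|\xi|^q\le\sum_i\mathsf E_F|\xi_i|^q<\infty$, so A.3 holds as well. Inequality (8), Markov's inequality and Proposition 2 with exponent $\beta'$ give

$$P\{N^\beta|\varphi(F^N)-\varphi(F)|>t\}\le\frac{sLC}{t}\,N^{\beta-\beta'}\longrightarrow0.\qquad\square$$

The densities were used only to obtain finite moments of the orders below $\alpha$.

We next show that the restriction $\beta<1/s$ is necessary. Counting the cubes missed by a sample is the classical way to bound the Wasserstein distance from below (see [6, Section 1.2]). We place all the resulting test functions in one optimization problem that does not depend on $N$.

**Theorem 3.** Let $X=[0,1]$. If $P_F$ has a density that is at least $c>0$ on an axis-parallel cube of side $1$, then there is a bounded, uniformly continuous function $g_0$ on $X\times R^s$, satisfying A.1 with $L=1$, such that

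$$\varphi(F)-\varphi(F^N)\ge\frac{c}{12(s+1)}\,N^{-1/s}$$

for every $N$ and every sample. Consequently, (4) fails for all $\beta\ge1/s$.

**Proof.** For $M=1,2,\dots$, divide the cube into $M^s$ open cubic cells of side $1/M$. For each union $U$ of such cells, put

$$d_U(z)=\min_{y\notin U}|z-y|,\qquad h_U=d_U-\mathsf E_Fd_U(\xi).$$

The function $h_U$ has mean zero and satisfies $|h_U|\le1/(2M)$. It is $1$-Lipschitz for the maximum norm, hence also for the $\mathcal L_1$ norm. The Lebesgue integral of $d_U$ over each cell of $U$ is

$$\int_0^{1/(2M)}\Bigl(\frac1M-2u\Bigr)^sdu=\frac{M^{-s-1}}{2(s+1)}.\tag{9}$$

Each $M$ yields finitely many functions $h_U$. List them all as $h_1,h_2,\dots$ in order of increasing $M$, so that $h_j\to0$ uniformly. Define

$$g_0(0,\cdot)=0,\qquad g_0(1/j,\cdot)=h_j,$$

and interpolate linearly in $x$ on each interval $[\frac1{j+1},\frac1j]$.

The map $x\mapsto g_0(x,\cdot)$ is continuous on $[0,1]$ for the supremum norm, and therefore uniformly continuous. Each $g_0(x,\cdot)$ is $1$-Lipschitz and has mean zero. Thus $g_0$ is bounded and uniformly continuous on $X\times R^s$, and $\varphi(F)=0$.

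Given a sample of size $N$, take $M=\lceil2N^{1/s}\rceil\le3N^{1/s}$. Let $U$ be the union of the cells containing no sample point. Since $M^s\ge2N$, there are at least $M^s/2$ such cells. The function $d_U$ vanishes on the sample, so (9) gives

$$\varphi(F^N)\le\mathsf E_{F^N}h_U(\xi)=-\mathsf E_Fd_U(\xi)\le-\frac{c}{4(s+1)M}\le-\frac{c}{12(s+1)}N^{-1/s}.\qquad\square$$

Theorem 3 applies to independent Pareto components. It also applies to the uniform distribution on $[0,1]^s$, which satisfies (2) for all $\alpha_i$. Together with Theorem 2, this gives the exact range of Assertion K.

**Corollary.** Let $s$, $\alpha_i>1$, $\gamma_i>0$ and $\beta>0$ satisfy (3). Then (4) holds for all problems meeting the hypotheses of Assertion K if and only if $\beta<1/s$.

For example, $s=3$, $\alpha_i=20$, $\gamma_i=0.06$ and $\beta=0.4$ satisfy (3). For the uniform distribution and the objective of Theorem 3, however,

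$$N^\beta|\varphi(F^N)-\varphi(F)|\ge N^{1/15}/48\longrightarrow\infty.$$

Theorem 3 of [10], which states (4) for exponential tails and all $\beta\in(0,\frac12)$, needs the same restriction $\beta<1/s$. With that restriction it follows from our Theorem 2.

The counterexample is possible because uniform continuity allows a very poor modulus of continuity in $x$. Under a Hölder condition, the classical net argument for bounded objectives (compare [9]) applies after subtracting one function.

**Theorem 4.** Let A.1 and A.2 hold, with $s$ arbitrary. If

1. $\mathsf E_F|\xi|^2<\infty$, as is the case under (2) and (3),
2. there are $H,\kappa>0$ such that $|g_0(x,z)-g_0(x',z)|\le H|x-x'|^\kappa$ for all $x,x'\in X$ and $z\in Z_F$,

then (4) holds for all $\beta\in(0,\frac12)$.

**Proof.** Put $\Delta_N(x)=\mathsf E_{F^N}g_0(x,\xi)-\mathsf E_Fg_0(x,\xi)$. Fix $x_0\in X$ and an $N^{-1/\kappa}$-net $X_N\subset X$ with $O(N^{n/\kappa})$ points. Then

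$$|\varphi(F^N)-\varphi(F)|\le|\Delta_N(x_0)|+\max_{x\in X_N}|\Delta_N(x)-\Delta_N(x_0)|+\frac{2H}N.$$

Since $g_0(x_0,\xi)$ has finite variance, Chebyshev's inequality shows that the first term is $o(N^{-\beta})$ in probability.

For the second term, choose $B>0$ with $|g_0(x,z)-g_0(x_0,z)|\le B$ on $X\times Z_F$. Hoeffding's inequality [8] states that an average of $N$ independent variables in $[-B,B]$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp\{-N\varepsilon^2/(2B^2)\}$. Hence the second term exceeds $tN^{-\beta}$ with probability at most

$$O(N^{n/\kappa})\exp\{-t^2N^{1-2\beta}/(2B^2)\}\longrightarrow0.$$

The third term is $o(N^{-\beta})$ as well. □

## 4 Application to More General Problems

Mean–absolute deviation portfolio selection leads in [10] to optimal values of the form

$$\varphi^1(F)=\inf_{x\in X}\mathsf E_F\,g^1\bigl(x,\xi,\mathsf E_Fv(x,\xi)\bigr),\qquad v=(v_1,\dots,v_l).$$

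Let $X$ be nonempty and compact, and let $g^1$ and $v$ be continuous. Suppose that, for each $x\in X$, the functions $g^1(x,\cdot,\cdot)$ on $R^{s+l}$ and $v_j(x,\cdot)$ on $R^s$ are $L$-Lipschitz for the $\mathcal L_1$ norm.

Under A.2 and A.3, apply Proposition 1 to the outer expectation and to the $l$ inner ones. This gives

$$|\varphi^1(F^N)-\varphi^1(F)|\le sL(1+lL)\,D(F,F^N).$$

With this bound in place of (8), Theorems 1 and 2 hold for $\varphi^1$, under the same conditions on $F$ and $\beta$.

## 5 Conclusion

Rounding towards zero at all dyadic scales reduces the heavy-tail rate to the inequalities (6) and (7). The dimension and the tails enter only through the requirement $s\beta<1<\alpha(1-\beta)$. This proves the main theorem of [10] in full for $s\le2$, and for $\beta<1/s$ in higher dimensions. Its other cases are false as stated, and they become true under a uniform Hölder condition in the decision variable.
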